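Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# HOW MANY FIXED NUMBERINGS ARE NEEDED TO DELIVER MORE THAN HALF OF THE MAXIMUM

**Abstract.** Brudno's greedy distribution is exact, for all supplies and demands, on a suitably numbered forest of admissible cells. For other sets of cells we allow the best of several numberings, chosen knowing the cells but not the supplies and demands. If every row and column has $D$ admissible cells and no four of them form a rectangle, then $\Omega(\log D)$ numberings are needed to guarantee any fixed fraction above $1/2$ of the maximum delivery, even for 0/1 data. Conversely, $O(\log D)$ numberings guarantee $1/2+c$ for all nonnegative data, where $c>0$ is a very small absolute constant. For 0/1 data in $N\times N$ tables, the worst-case number is $\Theta(\log N)$ for each fixed fraction in $(1/2,\,0.696)$, and $2^{\Theta(N)}$ for each fixed fraction in $(3/4,\,1]$.

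**Statement of the problem.** Some cells of a transportation table are circled and numbered. The circles are visited in order, and each receives the largest delivery still possible. Brudno's treatment of the method of differential rents rests on the following fact ([1], Theorem 2). If the system of circles is *strikable*, that is, forms a forest on the rows and columns, then one numbering gives the maximum total delivery for all supplies and demands.

We ask how far this extends to other systems if we accept a fraction $\alpha$ of the maximum and may take the best of several numberings prepared in advance. One numbering always gives $\alpha=1/2$. We prove that every fixed $\alpha>1/2$ can require logarithmically many, and that logarithmically many suffice to exceed $1/2$. Above $3/4$ the worst-case number is exponential. Theorem 5 collects the bounds.

Adler, Hoffman and Shamir [2] characterized the systems with one exact numbering as the chordal bipartite graphs. Random numberings exceed $1/2$ in expectation [3, 4]. The closest results on lists concern online matching, where Pena and Borodin [5] showed that $\Omega(\log\log N)$ bits of advice are needed to exceed $1/2$, and Buchbinder, Naor and Wajc [6] showed that this order suffices. The online adversary controls the order of arrival and builds the graph against the algorithms. Our numberings are chosen after the graph and prescribe the order of all its edges, so that lower bound does not apply. In the related problem of Eden, Feige and Feldman [7] the graph is known, but the adversary orders one side and the data are fixed.

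**Notation.** The table has $N$ rows $u$ and $N$ columns $v$; both are called *lines*. The *data* are supplies $M_u\ge0$ and demands $A_v\ge0$, whose sums may differ. *Unit data* take only the values 0 and 1. By $V$ we denote the maximum of $\sum x_{uv}$ over deliveries $x\ge0$ supported on the circles, with row sums at most $M_u$ and column sums at most $A_v$. A *matching* is a set of circles no two of which share a line.

**Algorithm A2** (from [1]). *Visit the circles in the order of a numbering $\sigma$. At each, deliver the smaller of the remaining supply and the remaining demand.*

Its total delivery is $T_\sigma$. Once a circle has been visited, one of its two lines is exhausted.

**Definition 1** (guarantee). A list of numberings *guarantees* $\alpha$ if $\max_\sigma T_\sigma\ge\alpha V$ for all data. Let $K(N,\alpha)$ be the least $k$ such that every system in an $N\times N$ table has such a list of length $k$. Define $K_1(N,\alpha)\le K(N,\alpha)$ likewise for unit data.

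The first lemma is a global form of Lemma 2 of [1].

**Lemma 1.** *Fix a numbering and raise one supply by $\delta$. Then no row remainder decreases, no column remainder increases, and $T_\sigma$ grows by an amount in $[0,\delta]$. The same holds with rows and columns exchanged.*

*Proof.* A visit replaces the remainders $(\rho,\rho')$ of a row and a column by $((\rho-\rho')^+,(\rho'-\rho)^+)$. This preserves the stated inequalities. Now express $T_\sigma$ once through the column remainders and once through the row remainders. ∎

In particular, the zeros in our examples may be replaced by small positive numbers.

**Definition 2** (tight data). Data are *tight* if they are the row and column sums of a delivery $x^*$ on the circles.

By Lemma 1, a guarantee need only be checked on tight data. For unit data, $x^*$ may be taken to be a matching.

Take tight data with $V=1$ and discard the lines with zero data. Let $p_u$ and $q_v$ be the fractions of $M_u$ and $A_v$ used by A2. At each circle one of these equals 1, so
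$$2T_\sigma=\sum x^*_{uv}(p_u+q_v)=1+\sum x^*_{uv}\,p_uq_v. \tag{1}$$
Thus every numbering guarantees $1/2$. Also, the delivery $x$ of A2 satisfies
$$\sum_v x_{uv}\ \ge\ \sum_v x^*_{uv}\Bigl(1-\frac1{A_v}\sum_{u'\ne u}x_{u'v}\Bigr), \tag{2}$$
because either row $u$ is exhausted or all columns of its circles are. This remains true if the supplies of some other rows are set to zero.

**Construction of unfavorable data.** Let every line of a system $\Xi$ contain exactly $D$ circles. Let $\Xi$ be *rectangle-free*: two rows have circles in at most one common column. Fix $k\ge1$ numberings and integers $t,r$ with
$$t\ge20,\qquad 1\le r\le t,\qquad \ln D\ge kt^7. \tag{3}$$
Put
$$d=rt^4,\quad Q=(t+1)^{kt},\quad H=4dt^3Q,\quad \pi=\frac1{t(t+1)D},\quad Z=\pi N.$$
We have $3d\ln H\le6kt^6\ln(t+1)\le kt^7$, so $D\ge H^{3d}$. Rectangle-freeness gives $N>D(D-1)$. Consequently
$$D\ge2t^3(d+1)^2H,\qquad D\ge2\,d!\,(t(t+1))^dH^{2d},\qquad Z\ge20kt^4d^2. \tag{4}$$

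We shall select about $Z$ inner rows and $Z$ inner columns, almost all of which could be served by separate outer lines. Each of the $k$ numberings will instead pair the inner lines with one another. To force this, we divide the inner circles into $r$ levels which rows and columns rank in opposite directions. Opposed levels were used by Kavitha [8] to obtain large matchings from stable ones. Here they must be found inside $k$ arbitrary numberings at once.

**Definition 3** (slabs and groups). Given a set $P$ of circles in one line and a numbering $\sigma$, list $P$ in the order $\sigma$. Cut the list into $t$ consecutive *slabs* of $\lfloor|P|/t\rfloor$ circles, followed by a *tail*. A circle is *just ahead* of another in $P$ if they lie in slabs $i$ and $i+1$ respectively, for some $i<t$.

In each line define partitions $\mathcal P_0,\dots,\mathcal P_{r-1}$ of its circles into *groups*. The partition $\mathcal P_0$ has one group. Two circles of $P\in\mathcal P_j$ stay together in $\mathcal P_{j+1}$ if, for each of the $k$ numberings, they lie in the same slab of $P$ or both in its tail.

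Each partition has at most $Q$ groups. A group is *large* if it has at least $D/H$ circles. For each partition, the other groups contain at most a fraction $Q/H$ of the circles of the line.

**Definition 4** (pattern). Take $d$ *slots* $h$, with $t^4$ slots of each *level* $j=0,\dots,r-1$. A random *pattern* of column $v$ is drawn as follows. Choose a circle $b$ of $v$ uniformly. Then, independently for each slot $h$, of level $j$:

1. choose $\xi_h$ uniformly in the group of $\mathcal P_{r-1-j}$ in column $v$ that contains $b$;
2. choose $a_h$ uniformly in the group of $\mathcal P_j$ in the row of $\xi_h$ that contains $\xi_h$.

These two sets are the *column group* and *row group* of the slot. Denote the distribution of the pattern by $P_v$. A pattern is *proper* if $b,\xi_1,\dots,\xi_d$ are distinct and both groups of every slot are large.

For each slot, $\xi_h$ is uniform in column $v$. Given $\xi_h$, the circles $b$ and $a_h$ are independent and uniform in its two groups. If $v$ is also uniform, then $\xi_h$ is uniform in $\Xi$. Hence, by (4), the pattern of a uniform column is improper with probability at most
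$$2dQ/H+(d+1)^2H/D\le t^{-3}. \tag{5}$$

**Algorithm B** (choice of the data).

$1^0$. Label the rows independently. A row is *inner* with probability $\pi$, *outer* with probability $t\pi$, and otherwise *empty*. The label of an inner row includes one of its circles, chosen uniformly and called its *mark*.

$2^0$. Consider a column $v$ with circles in exactly one outer row and exactly $d$ inner rows. Call its circle in the outer row $b$. Assign the $d$ circles in inner rows to the slots by a random bijection, call them $\xi_h$, and let $a_h$ be the marks of their rows. Each proper pattern of $v$ arises in this way with the same probability
$$\lambda=t\pi\,(\pi/D)^d\,(1-(t+1)\pi)^{D-d-1}/d!.$$
If a proper pattern $\kappa$ has arisen, declare $v$ *inner* with probability $\pi P_v(\kappa)/\lambda$. Different columns use independent random choices.

$3^0$. Declare a column *outer* if it has exactly one circle in a nonempty row and that circle is a mark.

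$4^0$. Give the value 1 to all inner and outer lines, and 0 to the rest.

Step $2^0$ is legitimate. Indeed, $P_v(\kappa)\le D^{-1}(H/D)^{2d}$ and $(t+1)\pi D=1/t$, so (4) gives $\pi P_v(\kappa)/\lambda\le1$. Thus, for every proper $\kappa$,
$$\Pr(v\text{ is inner with pattern }\kappa)=\pi P_v(\kappa). \tag{6}$$

Only three kinds of circles can carry a delivery: marks in outer columns, the circles $b$ of inner columns, and the circles $\xi_h$ of inner columns. The last are called *inner circles*, and they inherit the levels of their slots.

**Lemma 2.** *Under (3), the data of Algorithm B satisfy*
$$\mathbb E V\ge\Bigl(2-\frac2t\Bigr)Z,\qquad \mathbb E\max_\sigma T_\sigma\le\Bigl(2-\frac r{r+1}\Bigl(1-\frac{11}t\Bigr)\Bigr)Z,$$
*where $\sigma$ runs over the $k$ given numberings.*

*Proof.* $1^0$. *The columns through one row.* Condition on the label of row $u$. Its $D$ columns share no other row, so their outcomes in step $2^0$ of Algorithm B are independent. Let $Y_u$ count the inner ones.

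If $u$ is outer, (6) shows that each column is inner with probability at most $(\pi/D)/(t\pi)$. So $Y_u$ has conditional mean at most $1/t$. If $u$ is empty, the conditional mean is at most $2D\pi<1$.

Suppose $u$ is inner with mark $a$. Take a slot $h$ of level $j$, and let $P\in\mathcal P_j$ be the group of $a$ in row $u$. For $\xi=(u,v)\in P$,
$$\Pr(v\text{ is inner and }\xi_h=\xi\mid\text{label of }u)\le\frac{\pi\cdot D^{-1}|P|^{-1}}{\pi/D}=\frac1{|P|}. \tag{7}$$
For $\xi\notin P$ the probability is zero. So the conditional mean of $Y_u$ is at most $d$. In all three cases
$$\mathbb E(Y_u^2\mid\text{label of }u)\le2d^2. \tag{8}$$

$2^0$. *The maximum delivery.* The mark of an inner row lies in an outer column with probability at least $1-1/t$. These marks form a matching of expected size at least $(1-1/t)Z$.

By (5) and (6), the expected number of inner columns is between $(1-t^{-3})Z$ and $Z$. Add their circles $b$ to the matching, keeping only one in each outer row. The expected number discarded is at most
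$$\mathbb E\sum_{u\text{ outer}}\binom{Y_u}2\le tZ\cdot\frac1{2t^2}.$$
This proves the bound on $\mathbb EV$.

$3^0$. *Good circles.* Fix $\sigma$ and $j$. Call a slot $h$ of level $j$ *good* if, for $\sigma$, the circle $\xi_h$ is just ahead of $a_h$ in the row group and just ahead of $b$ in the column group. An inner circle is good if its slot is. Let $\nu_{\sigma j}$ be the largest size of a matching of good circles.

Consider one slot in the pattern of a uniform column. A large group has at least $t^2$ circles, so each of its slabs holds a fraction at least $1/t-1/t^2$ of it. Therefore, with probability at least $1-5/t$, both groups are large and $\xi_h$ lies in the first $t-1$ slabs of each. Given such a $\xi_h$, the slot is good with probability at least $t^{-2}(1-2/t)$. By (5) and (6), the expected number of good circles is at least
$$Zt^4\bigl(t^{-2}(1-7/t)-t^{-3}\bigr)=Zt^2(1-8/t).$$

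Next we bound their number in a line. Under $P_v$, given $b$, the $t^4$ slots of level $j$ are independently good with probability at most $t^{-2}$ each. In an inner row with a given mark, at most $|P|/t$ circles are just ahead of the mark. Requiring $\xi_h$ also to be just ahead of $b$ multiplies the bound (7) by at most $1/t$.

In both cases we have a sum of independent indicators with mean at most $t^2$. Its expected excess over $t^2$ is at most its standard deviation, hence at most $t$. Summing over the lines, and using (6) for the columns, we find that the expected total excess is at most $2Zt$.

Delete the excess circles. By König's edge-coloring theorem, the remaining good circles split into $t^2$ matchings. Hence
$$\mathbb E\nu_{\sigma j}\ge(1-10/t)Z.$$

$4^0$. *All numberings at once.* We use the Efron–Stein inequality. It bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable.

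Resampling the random choices of one column changes $\nu_{\sigma j}$ by at most 1, and does so with probability at most $2\pi$. Resampling the label of row $u$ has no effect unless one of the two labels is nonempty, which has probability at most $2(t+1)\pi$. The change is then at most the sum of the old and new values of $Y_u$. By (8),
$$\operatorname{Var}\nu_{\sigma j}\le Z+8(t+1)d^2Z\le20td^2Z.$$
Put $\nu=\min_{\sigma,j}\nu_{\sigma j}$. The expected largest deviation of these $kr$ variables from their means is at most the square root of the sum of their variances. So (4) gives
$$\mathbb E\nu\ge(1-10/t)Z-\sqrt{20krtd^2Z}\ge(1-11/t)Z. \tag{9}$$

$5^0$. *The opposed levels.* On unit data A2 produces a matching. Let it contain $X$ inner circles, of which $X_j$ have level $j$.

Take a good circle $\xi$ of level $j$. One of its lines is matched by $\xi$ or by an earlier circle. In its row, all inner circles of level greater than $j$ lie in the same group of $\mathcal P_{j+1}$ as the mark. They therefore lie in the slab of the mark, and both they and the mark come after $\xi$. Likewise, in its column, $b$ and all inner circles of level less than $j$ come after $\xi$.

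Hence either the row of $\xi$ is matched by an inner circle of level at most $j$, or its column is matched by an inner circle of level at least $j$. There are exactly $X+X_j$ such lines, so $\nu_{\sigma j}\le X+X_j$. Summing over $j$ gives $r\nu\le(r+1)X$.

Every matched circle uses an inner line, and every matched inner circle uses two. If $I$ is the number of inner lines, then for each $\sigma$
$$T_\sigma\le I-X\le I-\frac r{r+1}\,\nu.$$
Since $\mathbb EI\le2Z$, the lemma follows from (9). ∎

**Theorem 1.** *Let a rectangle-free system have exactly $D$ circles in every line, and let $t\ge20$ be an integer. For any list of $k$ numberings with $1\le k\le t^{-7}\ln D$ there are unit data on which every numbering of the list satisfies*
$$T_\sigma<\Bigl(\frac12+\frac7t\Bigr)V.$$

*Proof.* Take $r=t$ in Lemma 2. Then
$$\mathbb E\max_\sigma T_\sigma\le(1+12/t)Z<(1/2+7/t)(2-2/t)Z\le(1/2+7/t)\,\mathbb EV.$$
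Some outcome therefore has the required property. ∎

A large number of circles alone would not suffice, since every numbering is exact on a fully circled table. On the other hand, regular bipartite graphs of arbitrarily large degree and girth exist. So Theorem 1 applies even to systems in which all submatrices up to any prescribed order are strikable.

For a prime $p$, the points and nonvertical lines of the plane $\mathbb F_p^2$ give a rectangle-free system $\Xi_p$ with $N=p^2$ and $D=p$.

**Theorem 2.** *For each $\alpha\in(3/4,1]$ there is $c_\alpha>0$ such that, for all sufficiently large $N$,*
$$2^{c_\alpha N}\le K_1(N,\alpha)\le K(N,\alpha)\le4^N.$$

The constant $3/4$ also occurs in the bound of Goel and Tripathi [9] for algorithms that scan an unknown graph vertex by vertex. The passage to independent copies below is familiar from advice complexity [10].

*Proof.* Take $r=k=1$. Only the partitions $\mathcal P_0$ are then used, so the distribution of the data does not depend on the numbering. For any $p$ with $\ln p\ge t^7$, Lemma 2 gives $\mathbb ET_\sigma\le(3/2+6/t)Z$ for every numbering of $\Xi_p$. Fix $t$ and then $p$ so large that $\mathbb E(T_\sigma-\alpha V)\le-\delta<0$ for all $\sigma$.

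Place $n=\lfloor N/p^2\rfloor$ copies of $\Xi_p$ in disjoint lines and draw their data independently. For any numbering of the whole system, $T_\sigma-\alpha V$ is a sum of $n$ independent terms in $[-p^2,p^2]$. By Hoeffding's inequality it is nonnegative with probability at most $\exp(-n\delta^2/(2p^4))$. A union bound over the list proves the lower bound.

For the upper bound, add a row with supply $\sum A_v$ and a column with demand $\sum M_u$. Give the circles price $-1$ and all other cells price 0. The optimal cost is $-V$. Perturb the prices generically, and so slightly that every dual feasible basis of the perturbed table is dual feasible for the original one.

A generic $m\times m$ price table has $\binom{2m-2}{m-1}$ dual feasible bases [11], here $\binom{2N}N\le4^N$. For any data one of them is optimal. The circles in each basis form a strikable system. Number them first, in the order given by Theorem 2 of [1]. The resulting list guarantees 1. ∎

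**Short lists.** We now show that the order $\log D$ in Theorem 1 cannot be raised. Konrad, Magniez and Mathieu [12] showed that the greedy algorithm serves almost all of a sparse independent sample of the vertices on one side of a graph with a perfect matching. We need a version for real data that uses only a bound on pairs.

**Lemma 3.** *Fix a numbering and tight data with $V=1$. Let a random set $S$ contain each row with probability $\gamma>0$. Suppose that it contains any two rows having circles in a common column with probability at most $2\gamma^2$. Let $T(S)$ be the total delivery of A2 when the supplies outside $S$ are set to zero. Then*
$$\mathbb ET(S)\ge\gamma\,(1-5\gamma^{1/3}).$$

*Proof.* Let $x$ be the delivery and $1_u$ the indicator of $u\in S$. For each circle $(u,v)$ put
$$z_{uv}=\sum_{u'\ne u}1_{u'}\,x^*_{u'v}/A_v\in[0,1].$$
Then $\mathbb E\,1_uz_{uv}\le2\gamma^2$. Summing (2) over $S$ gives
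$$\mathbb ET(S)\ge\gamma-\sum_{u,v}\mathbb E\,x_{uv}z_{uv}.$$

Put $\eta=2\gamma^{1/3}$. Say that $u$ *passes* its circle $(u,v)$ if $u\in S$ and $u$ has a positive remainder after that circle. Column $v$ is then exhausted. Call the circle *early* if it is passed with probability at least $\eta\gamma$.

The early circles form an initial segment of each row. In row $u$, the first circle that is not early contributes at most $2\gamma^2M_u$ to the sum. Later circles are used only if that one is passed, so together they contribute at most $\eta\gamma M_u$.

Now let column $v$ have $n\ge1$ early circles and be exhausted with probability $s_v$. These circles contribute at most $2n\gamma^2A_v$. They also contribute at most $\gamma A_v$, because $\sum_ux_{uv}z_{uv}\le\sum_{u'}1_{u'}x^*_{u'v}$. Let $Y$ count the rows of these circles that lie in $S$. By the Cauchy–Schwarz inequality,
$$(n\eta\gamma)^2\le\bigl(\mathbb E\,Y1_{\{v\text{ exhausted}\}}\bigr)^2\le s_v\,n\gamma(1+2n\gamma).$$
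Hence $\min(1,2n\gamma)\le4s_v/\eta^2$, and the early circles of $v$ contribute at most $4\gamma s_vA_v/\eta^2$.

Finally, $\sum s_vA_v\le\mathbb ET(S)\le\gamma$. The whole sum is thus at most $\gamma(2\gamma+\eta+4\gamma/\eta^2)\le5\gamma^{4/3}$. ∎

**Theorem 3.** *Every system with at most $D$ circles in each line, $D\ge2$, has a list of $O(\log D)$ numberings that guarantees $1/2+10^{-21}$ for all nonnegative data.*

*Proof.* Color the rows with $D^2$ colors so that rows with circles in a common column get different colors. Put $L_1=8000$, $L_2=(20L_1)^3$ and $m=\lceil12L_2\ln D\rceil$.

For $L=L_1$ and $L=L_2$, take $m$ independent uniform maps of the colors into $L$ classes. By Chernoff's bound, two given colors collide in more than $2m/L$ maps with probability at most $e^{-m/(3L)}\le D^{-4}$. So we may fix the maps so that no pair does. We obtain $m$ *coarse* partitions of the rows, into $L_1$ classes, and $m$ *fine* ones, into $L_2$ classes. In either family, a uniform class of a uniform partition satisfies Lemma 3 with $\gamma=1/L$.

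Pair the $i$-th coarse partition with the $i$-th fine one, and fix any base numbering. Let $R$ be a coarse class, and let $S$ be a fine class or $\varnothing$. The numbering $\sigma(R,S)$ takes first the circles in the rows $S\setminus R$, then those in $R$, then the rest, each part in the base order. This gives $mL_1(L_2+1)=O(\log D)$ numberings.

Take tight data with $V=1$ and fix $i$. Let $p'_u$ and $p''_u$ be the fractions of $M_u$ delivered in the base order when only the coarse class of $u$, respectively only its fine class, has supplies. Let $q^R_v$ be the fraction of $A_v$ met when only $R$ has supplies. Put
$$\beta_1=\sum M_u(1-p'_u),\qquad\beta_2=\sum M_u(1-p''_u).$$
By Lemma 3, their averages over $i$ are at most $1/4$ and $1/(4L_1)$.

Under $\sigma(R,S)$, Lemma 1 gives $q_v\ge q_v^R$ for all $v$, and $p_u\ge p''_u$ for $u\in S\setminus R$. Under $\sigma(R,\varnothing)$ we have $p_u=p'_u$ for $u\in R$. Apply (1) and the inequality $pq\ge q-(1-p)$:
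$$\sum_S\bigl(2T_{\sigma(R,S)}-1\bigr)\ge T(R)-\sum_{u\in R}M_u(1-p'_u)-\beta_2.$$
The right sides sum over $R$ to $1-2\beta_1-L_1\beta_2$, which is at least $1/4$ for some $i$. So some numbering has
$$T_\sigma-\frac12\ge\frac1{8L_1(L_2+1)}>10^{-21}.\qquad∎$$

Larger guarantees follow by standard arguments from the random numberings of [3, 4]. Concentration for such numberings was studied in [13].

**Theorem 4.** *For fixed $\alpha<0.696$ we have $K_1(N,\alpha)=O(\log N)$. For fixed $\alpha<1-1/e$ we have $K(N,\alpha)=O(N)$.*

*Proof.* Give all lines independent uniform keys in $[0,1]$. Number the circles by row key, and within a row by column key.

Mahdian and Yan [4] proved that $\mathbb ET_\sigma\ge0.696\,V$ for every system and all unit data. There are at most $N^{2s}$ choices of tight unit data with $V=s$. For each, $T_\sigma$ depends on $2s$ keys. Changing one key changes $T_\sigma$ by at most 1, as Lemma 1 shows on comparison with the data in which that line is zero. By McDiarmid's inequality,
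$$\Pr\bigl(T_\sigma<(0.696-\varepsilon)s\bigr)\le e^{-\varepsilon^2s}.$$
A list of $k\ge(2\ln N+1)/\varepsilon^2$ independent numberings therefore fails with probability at most $\sum_{s\ge1}e^{-s}<1$.

For real tight data with $V=1$, let $F(y)$ be the expected delivery of the rows with keys below $y$. Apply (2) to the run stopped after row $u$, given that its key is $y$. By Lemma 1, the other rows with keys below $y$ fill each column, in expectation, no more than all rows with keys below $y$ do unconditionally. Summing over $u$ gives $F'(y)\ge1-F(y)$, so $F(1)\ge1-1/e$.

By Lemma 1, $\mathbb ET_\sigma\ge(1-1/e)V$ for all data. Hence $T_\sigma\ge(1-1/e-\varepsilon)V$ with probability at least $\varepsilon$. Round tight data with $V=1$ down to multiples of $\varepsilon/(2N)$. This lowers $V$ by at most $\varepsilon$, raises no $T_\sigma$, and leaves at most $2^{6N/\varepsilon}$ possibilities. With positive probability, $\lceil6N/\varepsilon^2\rceil$ independent numberings serve all of them. ∎

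**Theorem 5.** *Let $\alpha\le1$ be fixed and let $N\to\infty$.*

1. *If $0<\alpha\le1/2$, then $K=K_1=1$.*
2. *If $\alpha>1/2$, then $K\ge K_1=\Omega(\log N)$.*
3. *If $1/2<\alpha<0.696$, then $K_1=\Theta(\log N)$. If $1/2<\alpha\le1/2+10^{-21}$, then also $K=\Theta(\log N)$.*
4. *If $\alpha>3/4$, then $K$ and $K_1$ are $2^{\Theta(N)}$.*

*Proof.* Part 1 follows from (1). For part 2, apply Theorem 1 to $\Xi_p$ with a prime $\sqrt N/2\le p\le\sqrt N$, and add lines without circles. Parts 3 and 4 then follow from Theorems 2–4. ∎

The constant $10^{-21}$ has not been optimized. For real data and fractions between $1/2+10^{-21}$ and $1-1/e$, these bounds leave a gap between $\log N$ and $N$. For unit data, they place the onset of exponential growth between $0.696$ and $3/4$ without locating it exactly.

**Example.** Circle the six off-diagonal cells of a $3\times3$ table. Under any numbering, the first circle and its two neighbors are the only circles of a $2\times2$ submatrix. Putting ones on the lines of that submatrix gives $T_\sigma=1$ and $V=2$. Table 1 shows two numberings, I and II.

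Table 1

| I / II | column 1 | column 2 | column 3 |
|---|---|---|---|
| row 1 | | 1 / 4 | 4 / 1 |
| row 2 | 5 / 2 | | 2 / 5 |
| row 3 | 3 / 6 | 6 / 3 | |

In every submatrix of this kind, the two end circles precede the middle one in I or in II. Both numberings are exact on all other tight unit data. So for unit data on this system, one numbering guarantees only $1/2$, while two guarantee the maximum.
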